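\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hT}{\widehat{T}}

\title{Separable Piecewise Quadratic Optimization with Ascending and Ordering Constraints in Strongly Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A separable convex function is to be minimized under linear ascending constraints together with the ordering constraints $y_1\ge\cdots\ge y_L$. Padakandla and Sundaresan solved this problem under a hypothesis that makes the ordering automatic. A strongly polynomial algorithm is given here for all convex piecewise quadratic costs, with no such hypothesis and with arbitrary positive weights in the ascending constraints. Costs on partial sums and on successive differences are also allowed. Weighted convex regression and $\ell_1$ trend filtering on arbitrary design points are therefore solvable in strongly polynomial time. The same algorithm extends Tardos's theorem on combinatorial linear programs to separable convex piecewise quadratic objectives with bounded variables.
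\end{abstract}

\section{Problem description}
\label{sec:problem}

By a \emph{cost} we mean a function of one variable with the following properties:
\begin{itemize}
\item its domain is a closed bounded interval, possibly a single point;
\item it is convex and continuous on that interval;
\item it is given by a list of pieces, each a polynomial of degree at most two.
\end{itemize}
Let $g_m$ be a cost with domain $[0,\beta_m]$, and let $\ell_m>0$ and $\alpha_m\ge0$, for $m=1,\dots,L$. We wish to minimize
\begin{equation}
\label{eq:obj}
\sum_{m=1}^L g_m(y_m)
\end{equation}
subject to
\begin{align}
\sum_{m=1}^l \ell_m y_m&\ge\sum_{m=1}^l\alpha_m,\quad l=1,\dots,L,\quad\text{with equality for }l=L,\label{eq:asc}\\
y_1&\ge y_2\ge\cdots\ge y_L.\label{eq:ord}
\end{align}

We solve a larger problem. Put $t_m=\ell_1+\cdots+\ell_m$ and $t_0=0$. Let $Y$ be a continuous function on $[t_0,t_L]$ that is affine on each \emph{cell} $[t_{m-1},t_m]$. Its values, slopes and kinks are
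\[
Y_m=Y(t_m),\qquad y_m=\frac{Y_m-Y_{m-1}}{\ell_m},\qquad k_m=y_{m+1}-y_m .
\]
Given costs $f_m,g_m,r_m$, the \emph{chain problem} is to minimize
\begin{equation}
\label{eq:chain}
\sum_{m=0}^L f_m(Y_m)+\sum_{m=1}^L g_m(y_m)+\sum_{m=1}^{L-1}r_m(k_m),
\end{equation}
with each argument confined to the domain of its cost. The constraints (\ref{eq:asc}) restrict the values, and the constraints (\ref{eq:ord}) restrict the kinks.

An algorithm is \emph{strongly polynomial} if its number of operations ($+,-,\times,\div$ and comparisons) is bounded by a polynomial in the number of input numbers, and if, on rational input, all numbers it computes have bit length polynomial in that of the input. Section~\ref{sec:main} describes such an algorithm for the chain problem. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:proofs} the proofs.

Problem (\ref{eq:obj})--(\ref{eq:ord}) with $\ell_m=1$ comes from the work of Viswanath \& Anantharam \cite{VA} on multiple-access systems. Padakandla \& Sundaresan \cite{PS} gave a finite algorithm for the problem without (\ref{eq:ord}). They showed that its output satisfies (\ref{eq:ord}) when the truncated inverse marginal costs decrease with $m$ at every price. Each family of constraints is now well understood on its own. Ascending constraints define a polymatroid, and quadratic costs can be minimized over it in $O(L\log L)$ operations; see \cite{VGJ,SHG} and the survey \cite{AS}. Ordering constraints give isotonic regression, and dynamic programming handles this and related problems \cite{KPR}. These methods do not cover the two families together, whose active constraints can interlock along the whole chain (Example~\ref{ex:lock}).

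Interior point methods solve convex quadratic programs in a number of operations that depends on the bit length of the data \cite{KMY}. The results that reduce this dependence are as follows. For linear programs, Tardos \cite{Tardos} obtained a bound that depends only on the constraint matrix, and this was refined in \cite{VY,DHNV}. Granot \& Skorin-Kapov \cite{GS} extended her method to strictly convex quadratic programs, but their bound also depends on the quadratic coefficients. V\'egh \cite{Vegh} gave a strongly polynomial algorithm for separable convex quadratic network flows. Dadush, Koh, Natura, Olver \& V\'egh \cite{DKNOV} gave one for linear programs with two nonzero entries per row or per column. In the chain problem the quadratic coefficients and the lengths $\ell_m$ are arbitrary, and each kink involves three values. To our knowledge, no strongly polynomial bound was known even for (\ref{eq:obj})--(\ref{eq:ord}) with $\ell_m=1$ and general quadratic costs. Some restriction on the costs is necessary: for general convex costs, Hochbaum \cite{Hochbaum} ruled out such bounds in the algebraic tree model, already for a single sum constraint.

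Our method follows the central path, and it uses several earlier ideas. Long steps over uneventful parts of the path are due to Vavasis \& Ye \cite{VY}. Counting iterations by the pieces of a multiplicative approximation to the path, obtained from sublevel sets, is due to Allamigeon, Dadush, Loho, Natura \& V\'egh \cite{ADLNV}. Counting those pieces by classifying circuits according to their bottlenecks is the idea of \cite{DKNOV}. All three works concern linear objectives, for which a coordinate of the path behaves like $1$ or like the path parameter $\mu$. Quadratic objectives add a third behavior, $\sqrt\mu$, familiar from the asymptotic theory \cite{MT}. We give a long step that handles all three in rational arithmetic, and an exchange argument for three kinds of bottleneck that applies to the circuits of the chain problem. The form of these circuits matters, since there are banded linear programs whose central paths have exponentially many turns \cite{ABGJ}.

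\section{The Main Results}
\label{sec:main}

The algorithm applies to any problem of the form
\begin{equation}
\label{eq:general}
\text{minimize }\sum_{i=1}^q\varphi_i(u_i)\quad\text{subject to }u\in W,
\end{equation}
where the $\varphi_i$ are costs and $W$ is a subspace of $\R^q$. In the chain problem, $W$ is the space $W_\ell\subset\R^{3L}$ of all vectors of values, slopes and kinks. We need the following notation.

\begin{itemize}
\item A \emph{circuit} of a subspace is a nonzero vector in it with minimal support. The \emph{circuit imbalance} is the largest ratio between the absolute values of two nonzero entries of a circuit. Let $\kappa\ge1$ be an upper bound on the circuit imbalance of $W$. For $W_\ell$, Lemma~\ref{lem:zigzag} allows us to take
\begin{equation}
\label{eq:kappa}
\kappa=2\Omega^L,\qquad \Omega=\frac{\max\{1,t_L\}}{\min\{1,\ell_1,\dots,\ell_L\}}.
\end{equation}

\item Choose $R$ so that all domains lie in $(-R,R)$. Let $G\ge0$ bound the absolute slopes of the costs, and put $P=q\kappa G+1$. Extend each $\varphi_i$ continuously to $[-R,R]$, with slope $-P$ to the left of its domain and slope $P$ to the right. Let $n$ be the total number of pieces of positive length after this extension, which adds two pieces per cost.

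\item Give piece $j$, of length $2h_j$, a variable $\xi_j\in[-h_j,h_j]$ measured from its midpoint. Up to a constant, the cost on this piece is $\frac12w_j\xi_j^2+c_j\xi_j$ with $w_j\ge0$. The pieces of $\varphi_i$ form \emph{group} $i$. Let $V\subset\R^n$ consist of the vectors whose group sums form a vector of $W$. The \emph{box form} of (\ref{eq:general}) is
\begin{equation}
\label{eq:box}
\text{minimize }F(\xi)=\sum_{j=1}^n\left(\tfrac12w_j\xi_j^2+c_j\xi_j\right)
\quad\text{subject to }\xi\in V,\ -h\le\xi\le h .
\end{equation}
The group sums of a minimizer solve (\ref{eq:general}) whenever that problem is feasible (Lemma~\ref{lem:box}).

\item Put $N=2n$. Let $\cA$ be the affine space of pairs $(x,s)\in\R^N\times\R^N$ such that, for some $\xi\in V$,
\[
x=(h+\xi,\,h-\xi),\qquad s=(s^+,s^-),\qquad \nabla F(\xi)-s^++s^-\in V^\perp .
\]
Its dimension is $\dim V+n+\dim V^\perp=N$. For $\mu>0$, let $\xi(\mu)$ minimize $F-\mu\sum_i\log x_i$ over the $\xi\in V$ with $x>0$. Let $x(\mu)$ be its slack vector and put $s_i(\mu)=\mu/x_i(\mu)$. Then $(x(\mu),s(\mu))\in\cA$.

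\item Let $\cV\subset\R^{2N+1}$ be the linear span of the vectors $z=(1,x,s)$ with $(x,s)\in\cA$. Coordinates are numbered $0,\dots,2N$. The \emph{central path} is $z(\mu)=(1,x(\mu),s(\mu))$. For $1\le i\le N$, the indices $i$ and $i+N$ form a \emph{pair}. We write $\bar\jmath$ for the partner of an index $j\ne0$.

\item A \emph{scale} for $\mu$ is a positive vector $d\in\R^{2N+1}$ with $d_0=1$ and $d_jd_{\bar\jmath}=\mu$ for $j\neq0$. Dividing each coordinate $j$ by $d_j$ turns $\cA$ and $\cV$ into $\widehat\cA$ and $\widehat\cV$. The \emph{Newton vector} of $d$ is the unique $\nu\in\R^N$ with $(\one+\nu,\one-\nu)\in\widehat\cA$ (Lemma~\ref{lem:newton}).

\item A \emph{basis} is a set $B$ of $N+1$ coordinates that parametrize $\cV$. Its tableau $T$ and scaled tableau $\hT$ are defined by
\[
z_i=\sum_{j\in B}T_{ij}z_j\quad(z\in\cV,\ i\notin B),\qquad \hT_{ij}=T_{ij}\,d_j/d_i .
\]
The basis is \emph{good} for $d$ if $|\hT_{ij}|\le2$ for all $i,j$.

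\item Finally, $\eta=(10N)^{-4}$ and $\Lambda=\eta^{-6N}$.
\end{itemize}

\begin{algorithm}\label{alg}\mbox{}
\begin{itemize}
\item \textbf{Input}: the box form (\ref{eq:box}). \textbf{Output}: a minimizer.

\item \textbf{Step 1: Initialization.} Set $\mu\leftarrow1+(2N/\eta)\max_j|c_j|h_j$. Let $d$ be the scale for $\mu$ with $d_j=d_{j+n}=h_j$ for $j=1,\dots,n$.

\item \textbf{Step 2: Labels.} Find a good basis $B$. Form the graph on $\{0,\dots,2N\}$ that joins $i\notin B$ to $j\in B$ when $|\hT_{ij}|\ge\eta$. Set $a_j=0$ on the component of $0$. Set $a_j=1$ on every other component that contains a pair, and $a_j=2$ on the remaining components. If $a_j+a_{\bar\jmath}\ne2$ for some $j\ne0$, go to Step 5.

\item \textbf{Step 3: Termination.} Let
\[
\cG=\{(i,j):\ i\notin B,\ j\in B,\ T_{ij}\ne0,\ a_i>a_j\}.
\]
If $\cG$ is nonempty, go to Step 4. Otherwise define $z\in\cV$ by its basic coordinates: choose $z_j$ with $|z_j/d_j-1|\le\eta$ if $a_j=0$, and put $z_j=0$ if $a_j>0$. Output $\xi_j=z_j/z_0-h_j$, $j=1,\dots,n$, and \textbf{stop}.

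\item \textbf{Step 4: Long step.} In each component with label $0$ or $1$, take a spanning tree and a root $o$. The root is $0$ for label $0$, and a member of a pair in the component for label $1$. Define $\rho$ by $\rho_o=1$ and $\rho_i=|T_{ij}|\rho_j$ on the tree edges. Put
\[
\omega_j=\begin{cases}\rho_j^2,&a_j=0,\\ \rho_j^2/\rho_{\bar o},&a_j=1,\\ 1/\rho_{\bar\jmath}^{\,2},&a_j=2,\end{cases}
\qquad
\mu_{ij}=\left(T_{ij}^2\,\frac{\omega_j}{\omega_i}\right)^{1/(a_i-a_j)}\quad\text{for }(i,j)\in\cG .
\]
Let $\mu'=\min\{\mu,\ (\Lambda/\eta)^2\max_{\cG}\mu_{ij}\}$. Set $d_j\leftarrow d_j(\mu'/\mu)^{a_j/2}$ for all $j$, and then $\mu\leftarrow\mu'$.

\item \textbf{Step 5: Short step.} Set $\mu\leftarrow(1-\eta)\mu$, and $d_j\leftarrow d_j\sqrt{1-\eta}$ for $j\ne0$. Compute $\tilde\nu$ with $\|\tilde\nu-\nu\|_\infty\le\eta/4$, where $\nu$ is the Newton vector of $d$. For $i=1,\dots,N$, multiply $d_i$ by $\sqrt{1+2\tilde\nu_i}$ and divide $d_{i+N}$ by the same number. Go to Step 2.
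\end{itemize}
\end{algorithm}

\noindent\emph{Remarks}:
\begin{itemize}
\item An \emph{iteration} begins with each visit to Step 2. The scale $d$ approximates $z(\mu)$, and the labels predict that $z_j(\mu)$ will vary like $\mu^{a_j/2}$.
\item Under this prediction, $\cG$ lists the entries of $\hT$ that grow as $\mu$ falls. Step 4 lowers $\mu$ until one of them is about to matter. There is no limit on the ratio $\mu/\mu'$.
\item Only the squares $d_j^2$ are stored. When $a_i-a_j=2$ we have $\mu_{ij}=|T_{ij}|\rho_j\rho_{\bar\imath}$. No exact square root is needed anywhere; see Proposition~\ref{prop:correct}.
\end{itemize}

\begin{theorem}
\label{thm:main}
For arbitrary lengths $\ell_m>0$ and arbitrary costs $f_m,g_m,r_m$, Algorithm~\ref{alg} yields an exact minimizer of the chain problem, or shows that it is infeasible, in strongly polynomial time. It makes $O(n^{11}L^8\log n)$ iterations, each of $O(n^3\log n)$ operations.
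\end{theorem}

\begin{corollary}
\label{cor:ordered}
Problem (\ref{eq:obj})--(\ref{eq:ord}) is solvable in strongly polynomial time. No relation among the costs $g_1,\dots,g_L$ is required.
\end{corollary}

\noindent\emph{Remark}: The exponents have not been optimized, and we do not propose the algorithm for practical use. What matters here is that the bound is independent of all numerical data.

\medskip

For a general subspace, the only numerical quantity that enters the bound is $\kappa$.

\begin{theorem}
\label{thm:tardos}
Algorithm~\ref{alg} solves (\ref{eq:general}) in $O(n^9\log(n\kappa))$ iterations. In particular, for a rational matrix $A$, a sum of costs can be minimized exactly subject to $Au=b$ in a number of operations polynomial in $n$ and the bit length of $A$. This number does not depend on $b$, on the breakpoints, or on the linear and quadratic coefficients.
\end{theorem}

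When all $\ell_m$ equal $1$, (\ref{eq:kappa}) gives $\log\kappa=O(L\log(2L))$, and Theorem~\ref{thm:tardos} is already strongly polynomial. For general lengths the circuit imbalance is unbounded, and Theorem~\ref{thm:main} needs a further argument.

\section{Examples}
\label{sec:examples}

The first example shows how the two families of constraints interact.

\begin{example}[Interlocking constraints]
\label{ex:lock}
Let $L=6$, $\ell_m=1$, $\beta_m=42$ and $\alpha=(12,10,8,6,4,2)$. Let $g_m(y)=\frac12(y-p_m)^2$ with $p=(9,3,9,1,7,1)$.
\end{example}

The minimizer is $y^*=(13,9,9,5,5,1)$. It is feasible, and its gradient
\[
(4,6,0,4,-2,0)=2(1,1,0,0,0,0)+2(1,1,1,1,0,0)+2(0,1,-1,0,0,0)+2(0,0,0,1,-1,0)
\]
is a positive combination of normals of tight constraints. The tight ascending constraints cut out the blocks $\{1,2\},\{3,4\},\{5,6\}$, while the tight ordering constraints tie $y_2$ to $y_3$ and $y_4$ to $y_5$. Raising $p_6$ by a small $\varepsilon$ moves $y^*$ by $\frac\varepsilon6(-1,1,1,-1,-1,1)$. Thus no block can be solved separately from the others, as the blocks are in \cite{PS}. With general lengths, a change is multiplied by a ratio of lengths each time it crosses a block.

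\begin{example}[Convex regression]
\label{ex:convex}
Given observations $p_m$ at the points $t_m$ and weights $v_m>0$, minimize $\sum_m v_m(Y(t_m)-p_m)^2$ over convex functions $Y$.
\end{example}

This problem goes back to Hildreth \cite{Hildreth}. It is commonly solved by active set methods such as \cite{GJW}, for which we know of no polynomial bound. We may take $Y$ affine on each cell, so the constraints are $k_m\ge0$. Comparison with $Y=0$ shows that the optimal values satisfy
\[
|Y_m|\le R_0:=1+\max_l|p_l|+\frac{\sum_lv_lp_l^2}{\min_lv_l}.
\]
Slopes and kinks are then bounded by $4R_0/\min_l\ell_l$. With these bounds as domains, we have a chain problem, and Theorem~\ref{thm:main} applies. Monotonicity or a Lipschitz bound can be imposed through the domains of the $g_m$.

\begin{example}[Trend filtering]
With the same data and $\gamma\ge0$, minimize $\sum_mv_m(Y_m-p_m)^2+\gamma\sum_m|k_m|$.
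\end{example}

This is the $\ell_1$ trend filter of Kim, Koh, Boyd \& Gorinevsky \cite{KKBG}, here with arbitrary weights and design points. The bounds of Example~\ref{ex:convex} still hold, so the problem is solvable in strongly polynomial time. With a suitable $R_0$, the squared loss in either example may be replaced by an absolute, quantile or Huber loss.

\begin{example}[Multicommodity flows]
Route several commodities through a network with finite capacities, paying on each arc a convex piecewise quadratic function of the total flow.
\end{example}

After adding a variable for the total flow on each arc, the objective is separable and the constraint matrix has entries $0,\pm1$. Theorem~\ref{thm:tardos} gives a strongly polynomial algorithm. The case of one commodity is V\'egh's theorem \cite{Vegh}.

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminaries}

Unmarked norms are Euclidean. Note that $N\ge2$. We use the conformal decomposition theorem \cite{Rock}: every vector $u$ in a subspace of $\R^q$ is a sum of at most $q$ circuits, each of whose nonzero entries has the sign of the corresponding entry of $u$.

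\begin{lemma}
\label{lem:box}
If (\ref{eq:general}) is feasible, then the group sums of any minimizer of (\ref{eq:box}) solve (\ref{eq:general}).
\end{lemma}

\begin{proof}
The extended costs are convex because $P\ge G$. The lengths in group $i$ add up to $2R$, so the group sum is $u_i=-R+\sum_j(h_j+\xi_j)$. For a given $u_i$, convexity shows that it is cheapest to fill the pieces from left to right. This costs $\varphi_i(u_i)$ plus a constant. Hence $u$ minimizes the extended objective over $W\cap[-R,R]^q$.

Suppose that some $u_i$ lies outside its original domain, and let $u^0$ be feasible for (\ref{eq:general}). A conformal decomposition of $u^0-u$ contains a circuit $C$ with $C_i\ne0$. Scale it so that $|C_i|=1$, and move $u$ by $\varepsilon C$ for small $\varepsilon>0$. Cost $i$ falls by $P\varepsilon$. The cost of any other coordinate outside its domain does not rise. A coordinate inside its domain stays inside, and its cost rises by at most $\kappa G\varepsilon$. The total falls, which is a contradiction.
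\end{proof}

Two identities follow from the definition of $\cA$. If $(x,s)$ and $(x',s')$ in $\cA$ correspond to $\xi$ and $\xi'$, then
\begin{align}
(x'-x)\cdot(s'-s)&=\sum_jw_j(\xi_j'-\xi_j)^2\ \ge0,\label{eq:mono}\\
F(\xi')-F(\xi)&=s\cdot(x'-x)+\tfrac12\sum_jw_j(\xi'_j-\xi_j)^2.\label{eq:gap}
\end{align}
The second holds for every $\xi'\in V$. It shows that $\xi$ is optimal if $x,s\ge0$ and $x\cdot s=0$. The inequality in (\ref{eq:mono}) also holds in $\widehat\cA$, because all products $d_jd_{\bar\jmath}$ are equal.

\begin{lemma}
\label{lem:newton}
Let $d$ be a scale for $\mu$, and write $x_i(\mu)=d_i\exp\theta_i$.
\begin{itemize}
\item[(a)] The Newton vector $\nu$ exists and is unique.
\item[(b)] If $\widehat\cA$ has a point within $\varepsilon$ of $\one$ in the maximum norm, then $\|\nu\|\le2\sqrt N\varepsilon$.
\item[(c)] If $\|\nu\|\le\frac12$, then $|\theta_i-\nu_i|\le2\|\nu\|^2$ for all $i$.
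\end{itemize}
\end{lemma}

\begin{proof}
For a difference $(\Delta x,\Delta s)$ of two points of $\widehat\cA$, (\ref{eq:mono}) gives
\begin{equation}
\label{eq:nonexp}
\|\Delta x-\Delta s\|\le\|\Delta x+\Delta s\|,\qquad \|\Delta x\|\le\|\Delta x+\Delta s\|.
\end{equation}
So $(x,s)\mapsto x+s$ is injective on $\widehat\cA$. It maps onto $\R^N$ by dimension, which proves (a).

If $(\one+p,\one+p')\in\widehat\cA$, then (\ref{eq:nonexp}) gives $\|p-p'-2\nu\|\le\|p+p'\|$. Thus $\|\nu\|\le\|p\|+\|p'\|$, which proves (b).

Apply the same inequality to the central point $(\exp\theta,\exp(-\theta))$. It reads $\|\sinh\theta-\nu\|\le\gamma$, where $\gamma=\|\cosh\theta-\one\|$. Put $H=\sum_i(\cosh\theta_i-1)\ge\gamma$. Then
\[
\gamma^2+2H=\|\sinh\theta\|^2\le(\gamma+\|\nu\|)^2\le\gamma^2+H+\|\nu\|^2,
\]
so $H\le\|\nu\|^2$. Since $|\sinh t-t|\le\cosh t-1$ for all real $t$, we get $|\theta_i-\nu_i|\le H+\gamma\le2\|\nu\|^2$.
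\end{proof}

Fix a matrix $M$ with $N+1$ columns that span $\cV$. The \emph{volume} of a set $B$ of $N+1$ rows is $|\det M_B|/\prod_{j\in B}d_j$. By Cramer's rule, exchanging $j\in B$ for $i\notin B$ multiplies the volume of a basis by $|\hT_{ij}|$. The next lemma is standard; the exchange procedure is Knuth's \cite{Knuth}.

\begin{lemma}
\label{lem:basis}
A good basis can be found from $M$ and the numbers $d_j^2$ in $O(N^3\log N)$ operations. Its volume is at least $1/(2^NN!)$ times the largest volume.
\end{lemma}

\begin{proof}
Among the rows $M_j/d_j$, repeatedly choose one farthest from the span of those already chosen. In the resulting Gram--Schmidt frame, the $l$th coordinate of every row is bounded in absolute value by the $l$th chosen distance. So no volume exceeds $(N+1)!$ times the one obtained. Now exchange as long as some $|\hT_{ij}|>2$. There are at most $\log_2(N+1)!$ exchanges, each taking $O(N^2)$ operations. All comparisons can be made between squares.

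The ratio of any other volume to that of $B$ is the absolute value of a minor of $\hT$, of order at most $N$. This gives the second claim.
\end{proof}

Call a scale for $\mu$ \emph{accurate} if $|\log(z_j(\mu)/d_j)|\le\eta$ for all $j$.

\begin{lemma}
\label{lem:components}
Suppose that the scale in Step 2 is accurate.
\begin{itemize}
\item[(a)] Every row sum of $\hT$ is within $7N\eta$ of $1$.
\item[(b)] For a component $U$, let $\chi^U\in\widehat\cV$ agree with the indicator $\one_U$ on $B$. Then $\|\chi^U-\one_U\|_\infty\le9N\eta$.
\item[(c)] If $a_j=2$, then $a_{\bar\jmath}=0$.
\end{itemize}
\end{lemma}

\begin{proof}
The scaled central point $\hat z\in\widehat\cV$ is within $2\eta$ of $\one$ in each coordinate. So each row sum is within $2\eta+4(N+1)\eta\le7N\eta$ of $1$. In any row, the entries that join different components contribute at most $(N+1)\eta\le2N\eta$. This proves (a) and (b).

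Suppose that (c) fails. Let $U$ and $U'$ be the components of $j$ and $\bar\jmath$. Neither contains $0$, and $U$ contains no pair, so $U\neq U'$. The vector $\psi^U=\chi^U-\chi^U_0\hat z$ has zeroth coordinate $0$ and is within $20N\eta$ of $\one_U$. Define $\psi^{U'}$ in the same way, and put
\[
\psi=(N+1)\psi^U-\psi^{U'},\qquad \zeta=(N+1)\one_U-\one_{U'} .
\]
Since $\psi\in\widehat\cV$ and $\psi_0=0$, (\ref{eq:mono}) gives $\sum_{i=1}^N\psi_i\psi_{i+N}\ge0$. In $\sum_{i=1}^N\zeta_i\zeta_{i+N}$, the pair $\{j,\bar\jmath\}$ contributes $-(N+1)$ and every other pair contributes at most $1$. This sum is therefore at most $-2$. But $\|\psi-\zeta\|_\infty\le40N^2\eta$, so the two sums differ by at most
\[
N\left(2(N+1)\cdot40N^2\eta+(40N^2\eta)^2\right)<1,
\]
a contradiction.
\end{proof}

\begin{lemma}
\label{lem:long}
Step 4 produces a scale for $\mu'$ for which $B$ is still good. Each entry of $\hT$ changes by at most $\eta$. Afterwards, some entry with $a_i\ne a_j$ satisfies $|\hT_{ij}|\ge\eta^2\Lambda^{-3}$.
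\end{lemma}

\begin{proof}
The new vector is a scale for $\mu'$ because $a_0=0$ and $a_j+a_{\bar\jmath}=2$.

On an edge, $d_i/d_j=|T_{ij}|/|\hT_{ij}|$ with $\eta\le|\hT_{ij}|\le2$. Tree paths have at most $2N$ edges, so $d_j/d_o$ is within a factor $\eta^{-2N}$ of $\rho_j$. For label $0$ we have $d_o=1$. For label $1$ we have $d_j^2=\mu\,(d_j/d_o)^2(d_o/d_{\bar o})$. For label $2$ we have $d_j^2=\mu^2/d_{\bar\jmath}^2$. In each case, $d_j^2$ is within a factor $\Lambda$ of $\omega_j\mu^{a_j}$. The update preserves this relation, with $\mu'$ in place of $\mu$. Hence, after the update,
\begin{equation}
\label{eq:grow}
\Lambda^{-2}\left(\frac{\mu_{ij}}{\mu'}\right)^{a_i-a_j}\le\hT_{ij}^2\le\Lambda^{2}\left(\frac{\mu_{ij}}{\mu'}\right)^{a_i-a_j},\qquad(i,j)\in\cG .
\end{equation}
The largest $\mu_{ij}$ satisfies $\mu_{ij}/\mu'\ge(\eta/\Lambda)^2$, which gives the last claim.

If $\mu'=\mu$, nothing changes. Otherwise all ratios $\mu_{ij}/\mu'$ are at most $(\eta/\Lambda)^2$, and the entries in $\cG$ end with absolute value at most $\eta$ by (\ref{eq:grow}). Entries with $a_i<a_j$ shrink, and those with $a_i=a_j$ are unchanged. All entries with $a_i\ne a_j$ began below $\eta$ in absolute value, and signs are preserved. The remaining claims follow.
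\end{proof}

\begin{proposition}
\label{prop:correct}
Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[(a)] The scale is accurate at every visit to Step 2. On entry to Step 5, each $d_j$ is within a factor $3$ of $z_j(\mu)$.
\item[(b)] If the algorithm stops, its output minimizes (\ref{eq:box}).
\item[(c)] An iteration takes $O(N^3\log N)$ operations. On rational input, all bit lengths are polynomial in the input length and the number of iterations.
\end{itemize}
\end{proposition}

\begin{proof}
(a) In Step 1, the point with $\xi=0$ and $s_j^\pm=\mu/h_j\pm c_j/2$ lies in $\cA$. After scaling it is within $\eta/(4N)$ of $\one$. Lemma~\ref{lem:newton} gives $\|\nu\|\le\eta/2$ and $|\theta_i|\le\eta$, so the first scale is accurate.

Suppose that an iteration begins with an accurate scale. On entry to Step 5, the row sums of $\hT$ are within $9N\eta$ of $1$, by Lemmas~\ref{lem:components}(a) and~\ref{lem:long}. Take the vector of $\widehat\cV$ whose basic coordinates are all $1$, and divide it by its zeroth coordinate. This gives a point of $\widehat\cA$ within $19N\eta$ of $\one$. Lemma~\ref{lem:newton} then gives $|\theta_i|\le1$, and hence the factor $3$.

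After the multiplication by $\sqrt{1-\eta}$, the same point, rescaled, is within $20N\eta$ of $\one$. So $\|\nu\|^2\le1600N^3\eta^2\le0.08\eta$, and $\tilde\nu_i^2\le0.1\eta$. The logarithmic error of the updated scale is
\[
\left|\theta_i-\tfrac12\log(1+2\tilde\nu_i)\right|\le2\|\nu\|^2+\eta/4+2\tilde\nu_i^2<\eta .
\]

(b) Since $\cG$ is empty, $z_i=0$ for every $i$ with $a_i>0$. If $a_i=0$, then Lemma~\ref{lem:components}(b) shows that $z_i/d_i$ is within $9N\eta+2(N+1)\eta<1$ of $1$. Thus $z\ge0$ and $z_0>0$. Every pair has a member with positive label. So $z/z_0$ gives a point of $\cA$ with $x,s\ge0$ and $x\cdot s=0$, which is optimal.

(c) Step 2 is covered by Lemma~\ref{lem:basis}. In Step 4, the updates of $\mu$ and of the $d_j^2$ are rational. In Step 3, compute $\rho$ on the component of $0$ as in Step 4. The number $d_j/\rho_j$ lies in $[1/\Lambda,\Lambda]$ and its square is known. Bisection finds it to relative accuracy $\eta$ in $O(N\log N)$ steps.

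For Step 5, the point of $\cA$ that defines $\nu$ solves
\[
x_i+(d_i^2/\mu)s_i=2d_i,\qquad i=1,\dots,N .
\]
The coefficients on the left are known. Gaussian elimination therefore gives $x^0$ and a matrix $K$ with $x_i=x_i^0+2\sum_lK_{il}d_l$, so that
\[
1+\nu_i=x_i^0/d_i+2\sum_{l=1}^NK_{il}\,d_l/d_i .
\]
By (\ref{eq:nonexp}), $|K_{il}d_l/d_i|\le1$. Consequently $|x_i^0/d_i|\le2N+2$. The sign and the square of each term are known, so $O(\log N)$ bisection steps per term give $\tilde\nu_i$ as a dyadic number of $O(\log N)$ bits.

It remains to bound bit lengths. Each tableau entry is a ratio of minors of the fixed matrix $M$. Each $\mu_{ij}$ is a product of $O(N)$ absolute values of such entries and their reciprocals. Its length is thus polynomial in the input length, whatever happened in earlier iterations. Every value of $\mu$ is a power of $1-\eta$ times either the initial value or some $(\Lambda/\eta)^2\mu_{ij}$. An iteration multiplies $d_j^2$ by a bounded number of the factors $\mu,\mu',1-\eta,1+2\tilde\nu_i$ and their reciprocals, so its length grows additively. The linear algebra on these numbers is strongly polynomial \cite{Edmonds}.
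\end{proof}

We turn to the number of iterations. An interval of values of $\mu$ is a \emph{$\Gamma$-regime} if there are constants $C_j>0$ and $b_j\in\{0,1,2\}$, with $b_0=0$ and $b_j+b_{\bar\jmath}=2$, such that throughout the interval each $z_j(\mu)$ is within a factor $\Gamma$ of $C_j\mu^{b_j/2}$. Regimes are used only in the analysis.

\begin{proposition}
\label{prop:regime}
At most $O(N^7\log(N\Gamma))$ iterations begin in any one $\Gamma$-regime, however long it is.
\end{proposition}

\begin{proof}
The \emph{degree} of a basis is $\sum_{j\in B}b_j$, an integer between $0$ and $2N$. Its \emph{model volume} is its volume with $d_j$ replaced by $C_j\mu^{b_j/2}$. The largest model volume in degree $e$ has the form $A_e\mu^{-e/2}$. Put
\[
\Theta=2^NN!\,(3\Gamma)^{2N+2}\Lambda^3\eta^{-2},\qquad\text{so that }\log\Theta=O(N\log(N\Gamma)).
\]
Call a value $\mu$ in the regime \emph{critical} if, for two different degrees, these maxima are within a factor $\Theta$ of each other. On the $\log\mu$ axis, the critical values are covered by $O(N^2)$ intervals of length at most $4\log\Theta$.

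We use the following test. Let $\mu$ lie in the regime, let $d$ be within a factor $3$ of $z(\mu)$, and let $B$ be good for $d$. Then
\begin{equation}
\label{eq:test}
b_i\ne b_j\ \text{ and }\ |\hT_{ij}|\ge\eta^2\Lambda^{-3}\qquad\Longrightarrow\qquad\mu\text{ is critical.}
\end{equation}
Indeed, $B$ and $B-j+i$ have different degrees. By Lemma~\ref{lem:basis}, both have volume at least $\eta^2\Lambda^{-3}/(2^NN!)$ times the largest. Volumes and model volumes differ by a factor of at most $(3\Gamma)^{N+1}$. So both model volumes are at least $1/\Theta$ times the largest model volume, which proves (\ref{eq:test}).

Consider an iteration that begins at a noncritical $\mu$ in the regime. By (\ref{eq:test}), $b$ is constant on each component of the graph. On the component of $0$ it equals $0$. On a component containing a pair it equals $1$. On any other component it equals $2$, by Lemma~\ref{lem:components}(c). Thus $a=b$, and the algorithm reaches Step 3. If it does not stop, it executes Step 4. By Lemma~\ref{lem:long}, Proposition~\ref{prop:correct}(a) and (\ref{eq:test}), the resulting $\mu'$ is either critical or outside the regime.

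Hence, among the iterations that begin in the regime, all but the last have a critical value of $\mu$ either at their start or on entry to Step 5. In each of these two sequences, $\log\mu$ falls by at least $\eta$ per iteration. The number of iterations is therefore $O(N^2\eta^{-1}\log\Theta)$.
\end{proof}

To count regimes, we estimate the central path by circuits. Fix a minimizer $\xi^*$ of (\ref{eq:box}). By the Karush--Kuhn--Tucker conditions, it corresponds to a nonnegative point $(x^*,s^*)\in\cA$ with $x^*\cdot s^*=0$. Put $\pi_j=s^*_j+s^*_{j+n}$. For feasible $\xi^*+\delta$, (\ref{eq:gap}) and complementarity give
\begin{equation}
\label{eq:excess}
F(\xi^*+\delta)-F(\xi^*)=\sum_j\left(\tfrac12w_j\delta_j^2+\pi_j|\delta_j|\right).
\end{equation}
Call a nonzero $\delta\in V$ \emph{admissible} if $\xi^*+\varepsilon\delta$ is feasible for small $\varepsilon>0$. This is a sign condition on each entry separately. An admissible $\delta$ puts three \emph{loads} on variable $j$:
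\[
\lambda_{0,j}=\frac{|\delta_j|}{h_j-\xi_j^*\operatorname{sgn}\delta_j},\qquad
\lambda_{1,j}=\sqrt{w_j}\,|\delta_j|,\qquad
\lambda_{2,j}=\pi_j|\delta_j| .
\]
Each load is positively homogeneous in $\delta_j$. Define
\[
\lambda_e(\delta)=\max_j\lambda_{e,j},\qquad
\tau(\delta,\mu)=\min_{e\in\{0,1,2\}}\frac{\mu^{e/2}}{\lambda_e(\delta)},
\]
where terms with zero denominator are omitted. We always have $\lambda_0(\delta)>0$.

Let $\cZ$ be a finite union of rays of admissible vectors that contains every admissible circuit of $V$. For the slack $x_i=h_j\pm\xi_j$, define, with the same sign,
\begin{equation}
\label{eq:E}
E_i(\mu)=\max\Big(\{x_i^*\}\cup\{\tau(\delta,\mu):\ \delta\in\cZ,\ \delta_j=\pm1\}\Big).
\end{equation}

\begin{lemma}
\label{lem:estimate}
For all $i$ and all $\mu>0$, $x_i(\mu)$ is within a factor $N^2$ of $E_i(\mu)$.
\end{lemma}

\begin{proof}
Apply (\ref{eq:gap}) at the central point. Every feasible $\xi'$ satisfies
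\begin{equation}
\label{eq:central}
0\le s(\mu)\cdot x'\le N\mu+F(\xi')-F(\xi(\mu)).
\end{equation}
Each point $\xi'=\xi^*+\tau(\delta,\mu)\delta$ is feasible, and (\ref{eq:excess}) gives $F(\xi')\le F(\xi^*)+N\mu$. By (\ref{eq:central}), $x'_i\le2Nx_i(\mu)$. The same holds for $\xi'=\xi^*$. Therefore $E_i(\mu)\le2Nx_i(\mu)\le N^2x_i(\mu)$.

For the other direction, put $\delta=\xi(\mu)-\xi^*$. We may assume that $x_i(\mu)>x_i^*$, so that $x_i(\mu)=x_i^*+|\delta_j|$. Taking $\xi'=\xi^*$ in (\ref{eq:central}) gives $F(\xi(\mu))-F(\xi^*)\le N\mu$. By (\ref{eq:excess}),
\[
\lambda_0(\delta)\le1,\qquad\lambda_1(\delta)\le\sqrt{2N\mu},\qquad\lambda_2(\delta)\le N\mu .
\]
In particular, $\lambda_e(\delta)\le N\mu^{e/2}$ for each $e$. Every circuit in a conformal decomposition of $\delta$ is admissible and satisfies these bounds. One of them, say $C$, has $|C_j|\ge|\delta_j|/n$. Then
\[
E_i(\mu)\ge\tau(C/|C_j|,\mu)\ge|\delta_j|/(nN),
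\]
and so $x_i(\mu)\le(1+nN)E_i(\mu)\le N^2E_i(\mu)$.
\end{proof}

By a \emph{monomial} we mean a function $C\mu^{e/2}$ with $C>0$ and $e\in\{0,1,2\}$.

\begin{lemma}
\label{lem:pieces}
Suppose that each $x_i(\mu)$ is within a factor $\Gamma$ of a function formed from finitely many monomials by maxima and minima. Suppose also that, for each $i$, this function agrees at every $\mu$ with a member of a fixed list of $J$ monomials. Then $(0,\infty)$ is covered by at most $2JN+1$ $\Gamma$-regimes.
\end{lemma}

\begin{proof}
Such a function $E$ is continuous and piecewise monomial. It is nondecreasing, and $E(\mu)/\mu$ is nonincreasing. So each constant monomial and each linear monomial accounts for at most one maximal piece. Two maximal pieces with exponent $\frac12$ cannot be adjacent, by continuity. Hence $E$ has at most $2J$ breakpoints. The breakpoints of all $N$ functions cut $(0,\infty)$ into regimes, since $s_i(\mu)=\mu/x_i(\mu)$.
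\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We show that few monomials are needed in (\ref{eq:E}), although $W_\ell$ has exponentially many circuits. We identify a vector of $W_\ell$ with its function $Y$. Call a nonzero $Y$ a \emph{zigzag} if:
\begin{itemize}
\item[(i)] on each cell, $Y$ is constant or agrees with an affine function that vanishes at one of $t_0,\dots,t_L$;
\item[(ii)] whenever $0<m<L$ and $Y_m=0$, one of $y_m,y_{m+1},k_m$ is zero;
\item[(iii)] the cells on which $Y$ is not identically zero are consecutive.
\end{itemize}

\begin{lemma}
\label{lem:zigzag}
Every circuit of $W_\ell$ is a zigzag. The circuit imbalance of $W_\ell$ is at most $2\Omega^L$.
\end{lemma}

\begin{proof}
Let $Y$ be a circuit, and let $[t_l,t_m]$ be a maximal interval on which it is affine. We claim that $Y$ is constant there or vanishes at one of $t_l,\dots,t_m$. Otherwise all its values and slopes on this interval are nonzero. By maximality, so are its kinks at $t_l$ and $t_m$, where these are defined. Let $Y'$ equal $Y$ up to $t_l$, equal zero from $t_m$ on, and be affine in between. Then the support of $Y'$ is contained in that of $Y$, with $Y'_l\ne0$ and $Y'_m=0\ne Y_m$. This contradicts minimality and proves the claim, and hence (i).

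If (ii) fails at $t_m$, replace $Y$ by zero to the right of $t_m$. If (iii) fails, replace $Y$ by zero to the right of a zero cell lying between two nonzero cells. In either case we obtain a nonzero vector with smaller support.

On one cell, (i) shows that the nonzero numbers among $|Y_{m-1}|,|Y_m|,|y_m|$ have ratios at most $\Omega$. Two adjacent nonzero cells share a nonzero value or, by (ii), have the same nonzero slope. With (iii), it follows that the absolute ratio of any two nonzero values or slopes is at most $\Omega^L$.

Finally, suppose that $k_m\ne0$. If $Y_m\ne0$, the claim above gives $y_mY_m\ge0\ge y_{m+1}Y_m$. If $Y_m=0$, one of the two slopes is zero. In both cases $|k_m|=|y_m|+|y_{m+1}|$, and the bound follows.
\end{proof}

Divide the coordinates into \emph{stages} $1,\dots,L$. Stage $m$ holds $Y_m$, $y_m$ and, if $m<L$, $k_m$. Stage $1$ also holds $Y_0$. The variables of a group belong to the stage of their coordinate. The coordinates in stage $m$ are determined by $Y$ on the \emph{window} $[t_{m-1},t_{m+1}]$, where $t_{L+1}:=t_L$. The \emph{shape} of $Y$ at stage $m$ is its restriction to this window, up to a positive factor. Zigzags have three useful properties.

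\begin{itemize}
\item At each stage they have at most $\sigma=2(L+1)^2+7$ shapes. If $Y_m\ne0$, there are two signs, and (i) leaves at most $L+1$ choices on each side of $t_m$. If $Y_m=0$, then (ii) leaves at most seven shapes.

\item By (iii), the shapes of a zigzag determine it up to a positive factor. So zigzags form finitely many rays.

\item They can be \emph{spliced}. Suppose that zigzags $Y$ and $Y'$ agree on the window of stage $m$ and are not identically zero there. Take the function equal to $Y$ on $[t_0,t_{m+1}]$ and to $Y'$ on $[t_{m-1},t_L]$. It has the coordinates of $Y$ in stages up to $m$, and those of $Y'$ from stage $m$ on. It satisfies the local conditions (i) and (ii). It satisfies (iii) because the two parts share a nonzero cell. It is therefore a zigzag.
\end{itemize}

A \emph{lift} is a vector of $V$ that has at most one nonzero entry in each group, and whose group sums form a zigzag. A \emph{swap} is a vector with exactly two nonzero entries, which lie in one group and add up to zero. A circuit of $V$ with two nonzero entries in one group is a swap, by minimality. The group sums of any other circuit of $V$ form a circuit of $W_\ell$. We may thus take $\cZ$ to consist of the admissible lifts and swaps. Splicing two admissible lifts, with each stage taken whole from one of them, gives an admissible lift.

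Fix a slack $x_i=h_{j_0}\pm\xi_{j_0}$, and let $m_0$ be the stage of $j_0$. Fix also a shape at stage $m_0$. Let $\cZ'$ be the finite set of admissible lifts that have this shape at $m_0$ and satisfy $\delta_{j_0}=\pm1$, with the sign of the slack. Their zigzags all agree on the window of $m_0$.

For $\delta\in\cZ'$, the \emph{right profile} is the triple $(p_0,p_1,p_2)$ in which $p_e$ is the largest load of type $e$ in stages $m_0,\dots,L$. The \emph{left profile} is defined in the same way from stages $1,\dots,m_0-1$, and is zero if $m_0=1$. A right or left profile is \emph{minimal} if it is componentwise minimal among those of its kind that occur in $\cZ'$.

\begin{lemma}
\label{lem:profiles}
There are at most $(n\sigma+1)^3$ minimal right profiles, and at most as many minimal left profiles.
\end{lemma}

\begin{proof}
For each minimal right profile $p$, choose a lift $\delta\in\cZ'$ that has it. For each type $e$ with $p_e>0$, let $m_e\ge m_0$ be the first stage in which a load of type $e$ equals $p_e$, and choose a variable $j_e$ carrying that load. Record $j_e$ and the shape at $m_e$. If $p_e=0$, record only this fact. There are at most $(n\sigma+1)^3$ possible records. We show that the record determines $p$.

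Suppose that distinct minimal profiles $p$ and $p'$, with lifts $\delta$ and $\delta'$, have the same record. They vanish in the same types. For the other types, put $\gamma_e=p_e/p'_e$. The two zigzags have the same shape at $m_e$, so on that window one is a positive multiple of the other. Comparing the loads on $j_e$ identifies the multiple:
\begin{equation}
\label{eq:ratio}
Y=\gamma_eY'\not\equiv0\quad\text{on the window of stage }m_e .
\end{equation}
Choose a type $e$ with the smallest ratio and a type $f$ with the largest. The profiles are incomparable, so $\gamma_e<1<\gamma_f$. By (\ref{eq:ratio}), $m_e\ne m_f$. Interchanging $\delta$ and $\delta'$ interchanges the roles of $e$ and $f$, so we may assume that $m_e<m_f$.

Let $\delta''$ equal $\delta$ in stages up to $m_e$, and $\gamma_e\delta'$ in later stages. By (\ref{eq:ratio}) this is a splice, and so $\delta''\in\cZ'$. In stages $m_0,\dots,m_e$, its loads are bounded by $p$. Those of type $f$ are strictly below $p_f$, because $m_e<m_f$. In later stages, its loads are bounded by $\gamma_ep'$. We have $\gamma_ep'\le p$ by the choice of $e$, and $\gamma_ep_f'<p_f$. The right profile of $\delta''$ is thus at most $p$, and is strictly smaller in type $f$. This contradicts the minimality of $p$.

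For left profiles, apply the same argument with the stages in reverse order.
\end{proof}

Given $\delta\in\cZ'$, choose a member of $\cZ'$ whose left profile is minimal and at most that of $\delta$. Choose another in the same way for the right profile. Splice them, taking the stages before $m_0$ from the first and the rest from the second. The result lies in $\cZ'$, and both its profiles are minimal. For every $\mu$, its value of $\tau$ is at least $\tau(\delta,\mu)$.

Consequently, if $\cZ'$ is nonempty, $\max_{\delta\in\cZ'}\tau(\delta,\mu)$ always equals $\mu^{e/2}/p_e$ for some type $e$ and some minimal left or right profile $p$. There are at most $\sigma$ choices for the shape at $m_0$. Swaps contribute at most $3n$ further monomials to (\ref{eq:E}), and $x_i^*$ contributes at most one. Hence $E_i$ always agrees with a member of a list of
\[
J\le6\sigma(n\sigma+1)^3+3n+1=O(n^3L^8)
\]
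monomials.

By Lemmas~\ref{lem:estimate} and~\ref{lem:pieces}, $(0,\infty)$ is covered by $O(n^4L^8)$ regimes with $\Gamma=N^2$. By Proposition~\ref{prop:regime}, the algorithm stops after $O(n^{11}L^8\log n)$ iterations. The box form, including the number $\kappa$ in (\ref{eq:kappa}), is computed in $O(n^3)$ operations and has polynomial bit length. Proposition~\ref{prop:correct} gives the optimality of the output and the bounds on operations and bit lengths. If the group sums of the output lie in the original domains, then they solve the chain problem, by Lemma~\ref{lem:box}. If they do not, the same lemma shows that the problem is infeasible. \qed

\subsection{Proof of Corollary~\ref{cor:ordered}}

Put $A_l=\alpha_1+\cdots+\alpha_l$. Let $f_0$ be zero with domain $\{0\}$. For $1\le l\le L$, let $f_l$ be zero with domain $[A_l,A_L]$. Let $r_m$ be zero with domain $[-\beta_m,0]$. Then $Y_l=\sum_{m\le l}\ell_my_m$, and the domains impose (\ref{eq:asc}) and (\ref{eq:ord}). The additional bounds $Y_l\le A_L$ and $k_m\ge-\beta_m$ follow from (\ref{eq:asc}) and $0\le y_m\le\beta_m$. So (\ref{eq:chain}) is the given problem, and Theorem~\ref{thm:main} applies. \qed

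\subsection{Proof of Theorem~\ref{thm:tardos}}

As before, a circuit of $V$ is either a swap or has the same nonzero entries as a circuit of $W$. So $V$ has circuit imbalance at most $\kappa$. Let $\cZ$ consist of its admissible circuits. If $\delta\in\cZ$ has an entry $\pm1$, then the absolute values of all its nonzero entries lie in $[1/\kappa,\kappa]$.

In the formulas for the loads, replace every nonzero $|\delta_j|$ by $1$. This changes $E_i$ by a factor of at most $\kappa$. The modified loads of each type take at most $2n$ nonzero values in all. Lemma~\ref{lem:pieces} therefore applies with $J=6n+1$ and $\Gamma=\kappa N^2$, and gives $O(n^2)$ regimes. Proposition~\ref{prop:regime} gives the bound on iterations. Correctness follows from Proposition~\ref{prop:correct} and Lemma~\ref{lem:box}.

For constraints $Au=b$, use Gaussian elimination to find a solution $u^0$ or to show that none exists. Substituting $u-u^0$ for $u$ translates the costs and gives (\ref{eq:general}) with $W=\ker A$. Every circuit of $\ker A$ is proportional to a vector of minors of $A$, up to signs. After clearing denominators, Hadamard's inequality supplies a bound $\kappa$ whose logarithm is polynomial in the bit length of $A$. \qed

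\end{document}
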